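\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pt}{\pi_{\mathrm{test}}}
\newcommand{\pmix}{\pi_{\mathrm{mix}}}
\newcommand{\BIS}{\widehat{J}_{\mathrm{BIS}}}
\newcommand{\FIS}{\widehat{J}_{\mathrm{FIS}}}

\title{A short proof that fused importance sampling\\ dominates basic importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data come from several behavior policies, the variance of \emph{Fused Importance Sampling} never exceeds that of \emph{Basic Importance Sampling}. We prove this by using the unbiasedness of the two estimators twice, first with the true rewards and then with artificial ones. Neither variance is computed, and no inequality between means is needed. The proof covers random rewards and general action spaces.
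\end{abstract}

\section{Introduction}

In reinforcement learning, one often has to estimate the expected reward of a target policy from data logged by other policies. This task is called \emph{off-policy evaluation}. \emph{Basic Importance Sampling} (BIS) reweights each example using the policy that produced it. \emph{Fused Importance Sampling} (FIS,~\cite{peshkin}), also known as the balance heuristic~\cite{veach}, uses the average of all the behavior policies instead.

The main theorem of Nedelec, Le Roux and Perchet~\cite[Lemma~1]{nedelec} is that FIS dominates BIS. For deterministic rewards, the result also appears in Elvira et al.~\cite{elvira15,elvira19} and in Agarwal et al.~\cite{agarwal}. The proof in~\cite{agarwal} is the shortest we know of. Once unbiasedness is established, it computes the variance of BIS, computes the variance of FIS, compares the second moments by the arithmetic--harmonic mean inequality, and compares the squared means by the Cauchy--Schwarz inequality. The proof in~\cite{nedelec} takes these four steps too, using the law of total variance to handle random rewards. The refinements of Mukerjee and Elvira~\cite{mukerjee} also rest on variance formulas and the same two inequalities.

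The comparison can also be routed through a second experiment, in which the behavior policy of each example is drawn at random~\cite{elvira19}. In that experiment, FIS is a Rao--Blackwellization of BIS~\cite{douc,medina}. To return to the actual data, one checks that fixing the policies leaves the variance of BIS unchanged and, by stratification, does not increase that of FIS~\cite{hesterberg,kallus}.

We show in Section~\ref{sec:main} that the identity which makes the estimators unbiased is already enough to compare them. Applied to one well-chosen reward, it cancels a cross term, and the theorem follows by expanding a square. This removes the variance formulas and the two inequalities of the first route, and the auxiliary experiment of the second. The underlying mechanisms are classical: a vanishing cross term is what drives the Rao--Blackwell theorem, and our last step, that a variance is at most the mean square about any constant, is why stratification helps. Our contribution is the direct derivation from unbiasedness. Sections~\ref{sec:opt} and~\ref{sec:example} discuss the improvement of FIS proposed in~\cite{nedelec} and are not needed for the proof.

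We keep the notation of~\cite{nedelec}. Policies are probability densities on an action space $\mathcal{T}$ with respect to a $\sigma$-finite measure $d\tau$, the counting measure if $\mathcal{T}$ is finite. The behavior policies $\pi_1,\dots,\pi_N$ are fixed and the examples $(\tau_i,r_i)$ are independent, with $\tau_i\sim\pi_i$. Given $\tau_i=\tau$, the reward $r_i$ has mean $\bar r(\tau)$ and variance $V_r(\tau)$. The quantity to estimate is
\[
J=\int_{\mathcal{T}}\pt(\tau)\,\bar r(\tau)\,d\tau .
\]
As usual, each $\pi_i$ is positive wherever $\pt$ is, $0/0=0$, and the terms of BIS are integrable. These conventions and the independence of the examples are implicit in the proof given in~\cite{nedelec}.

\section{Comparing estimators with multiple policies}

\subsection{BIS, FIS and unbiasedness}
\label{sec:main}

Write $\pmix=\frac1N\sum_j\pi_j$. The basic and fused weights of example $i$ are
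\[
b_i=\frac{\pt(\tau_i)}{\pi_i(\tau_i)}
\qquad\text{and}\qquad
f_i=\frac{\pt(\tau_i)}{\pmix(\tau_i)},
\qquad\text{so that } 0\le f_i\le Nb_i .
\]
We recall why these weights are unbiased. Let $\rho_1,\dots,\rho_N$ be any rewards for which $b_i\rho_i$ is integrable and $\bar\rho(\tau)=\E[\rho_i\mid\tau_i=\tau]$ does not depend on $i$. The sampling densities cancel the denominators, so for every $i$
\begin{equation}
\label{eq:unbiased}
\E[b_i\rho_i]=\int_{\mathcal{T}}\pt(\tau)\,\bar\rho(\tau)\,d\tau=\frac1N\sum_{j=1}^N\E[f_j\rho_j].
\end{equation}

\begin{lemma}[FIS dominates BIS]
\label{lem:main}
The estimators
\[
\BIS=\frac1N\sum_{i=1}^N b_ir_i
\qquad\text{and}\qquad
\FIS=\frac1N\sum_{i=1}^N f_ir_i
\]
are unbiased for $J$, and $\V(\FIS)\le\V(\BIS)$.
\end{lemma}

\begin{proof}
Let $X_i=b_ir_i$ and $Y_i=f_ir_i$. By~\eqref{eq:unbiased} with $\rho_i=r_i$, each $X_i$ has mean $J$ and both estimators are unbiased. We may assume $\V(\BIS)<\infty$. Then each $X_i$ is square integrable, and so is $Y_i$ since $|Y_i|\le N|X_i|$.

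Now apply~\eqref{eq:unbiased} to the rewards $\rho_i=r_i(Y_i-J)$. Their conditional mean, $\frac{\pt}{\pmix}(\bar r^2+V_r)-J\bar r$, does not depend on $i$. Thus $\sum_i\E[(b_i-f_i)\rho_i]=0$, that is,
\[
\sum_i\E\big[(X_i-Y_i)(Y_i-J)\big]=0 .
\]
Squaring $X_i-J=(X_i-Y_i)+(Y_i-J)$ and using independence, we get
\begin{align*}
N^2\,\V(\BIS)=\sum_i\E\big[(X_i-J)^2\big]
&=\sum_i\E\big[(X_i-Y_i)^2\big]+\sum_i\E\big[(Y_i-J)^2\big]\\
&\ge\sum_i\V(Y_i)=N^2\,\V(\FIS). \qedhere
\end{align*}
\end{proof}

In words, the error $Y_i-J$ of a fused term is computed from the action and the reward alone, without knowing which policy was used. It can therefore be made part of the reward. Since BIS and FIS agree in expectation whatever the reward, the differences between their terms are orthogonal to these errors.

Keeping what the last inequality discards gives the exact gain, when $\V(\BIS)$ is finite:
\[
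\V(\BIS)-\V(\FIS)=\frac1{N^2}\sum_i\E\big[(X_i-Y_i)^2\big]+\frac1{N^2}\sum_i\big(\E[Y_i]-J\big)^2 .
\]
In particular, the variances are equal if and only if $X_i=Y_i$ almost surely for every $i$. The two sums are the quantities whose signs are established separately in~\cite{agarwal,nedelec}. Here they arise directly as sums of squares.

\subsection{Optimal weights for a single action}
\label{sec:opt}

For finite $\mathcal{T}$, Nedelec et al.\ also study the unbiased estimators $\sum_\tau C_\alpha(\tau)$, where
\[
C_\alpha(\tau)=\sum_{i=1}^N\alpha^i(\tau)\frac{\pt(\tau)}{\pi_i(\tau)}\,r_i\,1_{\tau_i=\tau}
\qquad\text{and}\qquad \sum_{i=1}^N\alpha^i(\tau)=1 .
\]
Their \emph{Optimal Unbiased Importance Sampling} estimator (OUIS) uses the weights $\alpha_{\mathrm{opt}}$ below. The next lemma is what their Lagrangian computation establishes. Appendix~\ref{app:opt} derives it from another vanishing cross term.

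\begin{lemma}[Optimal weights for a single action]
\label{lem:opt}
Fix an action $\tau$ for which the numbers
\[
c_i=\frac{\bar r^2(\tau)(1-\pi_i(\tau))+V_r(\tau)}{\pi_i(\tau)}
\]
are positive and finite. Then $\alpha^i_{\mathrm{opt}}(\tau)=c_i^{-1}/\sum_jc_j^{-1}$ minimizes $\V(C_\alpha(\tau))$.
\end{lemma}

Lemma~2 of~\cite{nedelec} asserts more, namely that these weights minimize the variance of the whole sum $\sum_\tau C_\alpha(\tau)$. The contributions of different actions are correlated, however, and the example below shows that this assertion fails in general. Weights that account for the correlations are derived in~\cite{kondapaneni} for deterministic integrands, and in~\cite{huh} for a class of weights that may depend on the reward.

\subsection{Example with two policies}
\label{sec:example}

Take two actions, both with constant reward $1$. Let $N=2$, $\pt=\pi_1=(\frac12,\frac12)$ and $\pi_2=(\frac14,\frac34)$. Table~\ref{tab:example} gives the exact variances, which are computed in Appendix~\ref{app:example}.

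\begin{table}[ht]
\centering
\caption{Contribution of each example to the estimate, for each of the two actions}
\label{tab:example}
\begin{tabular}{lccc}
\toprule
 & Example 1 & Example 2 & Variance\\
\midrule
BIS & $(1/2,\ 1/2)$ & $(1,\ 1/3)$ & $1/12$\\
FIS & $(2/3,\ 2/5)$ & $(2/3,\ 2/5)$ & $7/225$\\
OUIS & $(3/4,\ 1/4)$ & $(1/2,\ 1/2)$ & $1/16$\\
$\alpha^1\equiv1,\ \alpha^2\equiv0$ & $(1,\ 1)$ & $(0,\ 0)$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

FIS beats BIS even though $\V(Y_1)>\V(X_1)=0$, so Lemma~\ref{lem:main} does not hold term by term: the summation over $i$ in its proof is essential. The last row confirms that FIS can be improved within the family of Section~\ref{sec:opt}. OUIS is not optimal in that family, and here its variance exceeds that of FIS.

\section{Conclusion}

FIS dominates BIS because both are unbiased for every reward, each term of BIS is unbiased on its own, and the fused weight is the same function of the action for all examples. Given these facts, the comparison reduces to expanding one square. Like the proof in~\cite{nedelec}, the argument concerns behavior policies fixed in advance, and it makes no claim about policies chosen from earlier observations.

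\begin{thebibliography}{99}

\bibitem{agarwal}
A.~Agarwal, S.~Basu, T.~Schnabel and T.~Joachims.
Effective evaluation using logged bandit feedback from multiple loggers.
In \emph{KDD}, 2017. arXiv:1703.06180.

\bibitem{douc}
R.~Douc, A.~Guillin, J.-M.~Marin and C.~P.~Robert.
Convergence of adaptive mixtures of importance sampling schemes.
\emph{Annals of Statistics}, 35(1):420--448, 2007.

\bibitem{elvira15}
V.~Elvira, L.~Martino, D.~Luengo and M.~F.~Bugallo.
Efficient multiple importance sampling estimators.
\emph{IEEE Signal Processing Letters}, 22:1757--1761, 2015.

\bibitem{elvira19}
V.~Elvira, L.~Martino, D.~Luengo and M.~F.~Bugallo.
Generalized multiple importance sampling.
\emph{Statistical Science}, 34(1):129--155, 2019. arXiv:1511.03095.

\bibitem{hesterberg}
T.~Hesterberg.
Weighted average importance sampling and defensive mixture distributions.
\emph{Technometrics}, 37:185--194, 1995.

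\bibitem{huh}
J.~S.~Huh and J.~Seo.
Variational approach to optimal IPS estimator for multi-logger off-policy evaluation.
arXiv:2611.11712, 2026.

\bibitem{kallus}
N.~Kallus, Y.~Saito and M.~Uehara.
Optimal off-policy evaluation from multiple logging policies.
In \emph{ICML}, 2021. arXiv:2010.11002.

\bibitem{kondapaneni}
I.~Kondapaneni, P.~V\'evoda, P.~Grittmann, T.~Sk\v{r}ivan, P.~Slusallek and J.~K\v{r}iv\'anek.
Optimal multiple importance sampling.
\emph{ACM Transactions on Graphics}, 38(4), 2019.

\bibitem{medina}
F.~J.~Medina-Aguayo and R.~G.~Everitt.
Revisiting the balance heuristic for estimating normalising constants.
arXiv:1908.06514, 2019.

\bibitem{mukerjee}
R.~Mukerjee and V.~Elvira.
Variance analysis of multiple importance sampling schemes.
arXiv:2207.04187, 2022.

\bibitem{nedelec}
T.~Nedelec, N.~Le~Roux and V.~Perchet.
A comparative study of counterfactual estimators.
arXiv:1704.00773, 2017.

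\bibitem{peshkin}
L.~Peshkin and C.~R.~Shelton.
Learning from scarce experience.
In \emph{ICML}, 2002.

\bibitem{veach}
E.~Veach and L.~J.~Guibas.
Optimally combining sampling techniques for Monte Carlo rendering.
In \emph{SIGGRAPH}, 1995.

\end{thebibliography}

\appendix

\section{Proof: Optimal weights for a single action}
\label{app:opt}

We omit the argument $\tau$. The variables $r_i1_{\tau_i=\tau}/\pi_i$ are independent, with variances $(\bar r^2+V_r)/\pi_i-\bar r^2=c_i$. Hence $\V(C_\alpha)=\pt^2\sum_ic_i(\alpha^i)^2$. The product $c_i\alpha^i_{\mathrm{opt}}$ does not depend on $i$ and both families of weights sum to $1$, so $\sum_ic_i\alpha^i_{\mathrm{opt}}(\alpha^i-\alpha^i_{\mathrm{opt}})=0$. Therefore
\[
\sum_ic_i(\alpha^i)^2=\sum_ic_i(\alpha^i_{\mathrm{opt}})^2+\sum_ic_i(\alpha^i-\alpha^i_{\mathrm{opt}})^2 ,
\]
which is smallest at $\alpha=\alpha_{\mathrm{opt}}$. \qed

\section{Proof: Variances in the example}
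\label{app:example}

On the two actions, $\pt/\pi_1=(1,1)$, $\pt/\pi_2=(2,\frac23)$ and $\pt/(\pi_1+\pi_2)=(\frac23,\frac25)$. The OUIS weights are proportional to $\pi_i/(1-\pi_i)$, so $\alpha^1_{\mathrm{opt}}=(\frac34,\frac14)$ and $\alpha^2_{\mathrm{opt}}=(\frac14,\frac34)$. This gives the contributions in Table~\ref{tab:example}. By independence, an estimator with contributions $(x,x')$ and $(y,y')$ has variance
\[
\tfrac14(x-x')^2+\tfrac3{16}(y-y')^2 .
\]
The four rows yield $\frac3{16}\cdot\frac49=\frac1{12}$, $\ \frac7{16}\cdot\frac{16}{225}=\frac7{225}$, $\ \frac14\cdot\frac14=\frac1{16}$ and $0$. \qed

\end{document}
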